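\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\numberwithin{equation}{section}

\begin{document}

\title{Deterministic Cournot Mean Field Games with Absorption:\\ Concave Revenue and Uniqueness of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a deterministic mean field game in which producers extract an exhaustible resource at bounded rates and leave the market when their reserves are used up. Graewe, Horst and Sircar solved this game for linear demand. We prove that it has exactly one measurable equilibrium for every continuous, strictly decreasing inverse demand whose revenue function is concave and vanishes at zero. The interaction may be arbitrarily strong, and producers may differ in reserves, unit costs and discount rates. On an infinite horizon we assume a finite mean reserve. The proof rests on a stability estimate with a universal, optimal constant and needs no monotonicity condition. Concavity of revenue is also necessary if uniqueness is to hold for all capacities and all populations, with unit costs of either sign.
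\end{abstract}

\section{Introduction}

This paper gives a sharp condition on demand under which a deterministic mean field game (MFG) of resource extraction has a unique equilibrium. MFGs, introduced in \cite{HMC,LL}, describe competition among many small players, each of whom solves a control problem that depends on the others through an aggregate. Existence of equilibria usually follows from a compactness argument. Uniqueness is usually obtained from a monotonicity condition, or by assuming that the horizon is short or the interaction is weak.

The economics of exhaustible resources starts from Hotelling's rule \cite{Hot}, by which the shadow price of a reserve grows at the rate of discount. Oligopolies with finitely many firms were studied in \cite{HHS,LS,Lou}, among others. Mean field models are due to Gu\'eant, Lasry and Lions \cite{GLL} and to Chan and Sircar \cite{CS15,CS17}. In the Cournot model of Chan and Sircar a producer who extracts at the rate $q$ receives the price $P(q+\eps Q)$, where $Q$ is the mean production rate and $\eps$ measures substitutability. Her reserve is absorbed at zero.

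The deterministic game with $P(z)=1-z$ was solved by Graewe, Horst and Sircar \cite{GHS}. Their producers have zero costs, a common discount rate, and a reserve distribution with bounded density or finite support. They construct an equilibrium, in closed form if the horizon is infinite. They prove that it is unique among absolutely continuous mean rates that satisfy a compatibility condition. Fu, Hager and Horst \cite{FHH} adapted this approach to linear-quadratic liquidation games, and Liu and Pfeiffer \cite{LP} treat the linear extraction model as a potential game. Existence results for deterministic MFGs of controls with constraints are given in \cite{BGP}.

Less is known about uniqueness for nonlinear $P$. With diffusive reserves, Graber, Ignazio and Neufeld \cite{GIN} and Graber and Sircar \cite{GS} obtain it for small $\eps$. Camilli, Lauri\`ere and Tang \cite{CLT} need no smallness, but their price depends on $Q$ and not on $q$, which makes the game monotone. Graber and Matter \cite{GM} show that for prices $P(q+\eps Q)$ both Lasry--Lions and displacement monotonicity can fail. They prove uniqueness for first order games without state constraints, and hence without absorption. For state independent running costs they require the optimal control to respond to $Q$ with slope less than one, and they apply this to $P'(z)=-z^s$ with $-1<s<0$ and $\eps<2$.

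We consider the deterministic game with absorption, with a continuous, strictly decreasing $P$ and with production rates bounded by a capacity $K$. Our main result, Theorem \ref{thm:main}, states that there is exactly one equilibrium whenever the revenue function $R(z)=zP(z)$ is concave with $R(0)=0$. This holds for every $\eps>0$, every horizon $T\le\infty$ and every joint distribution of reserves, unit costs and discount rates, provided that the mean reserve is finite if $T=\infty$. No regularity or compatibility condition is imposed on equilibria. The result covers all concave demand curves, as well as $1-z^\alpha$ for $\alpha>0$, $-\log z$, and $z^{-\alpha}$ for $0<\alpha<1$. If costs and discount rates are common, the equilibria for two reserve distributions $\mu,\mu'$ satisfy
\begin{equation}\label{eq:intro}
\int_0^T\Big(\sqrt{Q_t}-\sqrt{Q'_t}\Big)^2dt\le W_1(\mu,\mu'),
\end{equation}
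where $W_1$ is the Wasserstein distance. Conversely, if $R$ is not concave on $[0,K]$, then some population has a continuum of equilibria. The unit cost in this counterexample may have to be negative, but it can be taken to be zero when concavity fails below the monopoly output. For the linear model of \cite{GHS} the moment condition is not needed, so their existence and uniqueness statements are contained in ours. We obtain no closed form for nonlinear demand, and we do not treat noisy reserves.

The proof turns on one property of the static market: under concave revenue a best response grows at most like the \emph{square root} of the competitors' output, although its slope can be arbitrarily large. Given two equilibria, we sort the producers according to which of their two shadow prices is larger. By Hotelling's rule this partition does not change over time. The exponent $1/2$ is just small enough for the signed difference of outputs to dominate $(\sqrt{Q_t}-\sqrt{Q'_t})^2$ at every date, and integration in time gives \eqref{eq:intro}. Sorting players by their Lagrange multipliers is the device used by Orda, Rom and Shimkin \cite{ORS} for routing on parallel links, where a player's flow at a given multiplier decreases in the aggregate. It is also close to the $L^1$ contraction principle of Crandall and Tartar \cite{CT}. The square root bound is what allows us to dispense with such an order structure.

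Section \ref{sec:static} treats the one-period market and contains the basic inequality. In Section \ref{sec:game} we characterize best responses, solve the MFG and prove the converse. We then bound the distance between open-loop Nash equilibria of finite markets and the MFG equilibrium. Two examples conclude the paper. In the second one, small producers postpone their entry and the compatibility condition fails in equilibrium.

\section{The One-Period Case}\label{sec:static}

At each date an optimally behaving producer acts as in a static market in which her unit cost is raised by a shadow price. We therefore begin with that market. Throughout the paper we fix $\eps>0$ and a capacity $K\in(0,\infty)$, and we impose the following condition.

\begin{assumption}\label{A1}
The function $P:(0,\infty)\to\R$ is continuous and strictly decreasing, and $R(z):=zP(z)$ tends to $R(0):=0$ as $z\downarrow0$.
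\end{assumption}

We put $P(0):=P(0+)\in(-\infty,\infty]$. The revenue from the output $q$ against the competing supply $y$ is $\pi(q,y):=qP(q+y)$, with $\pi(0,0):=0$. Since $\pi(q,y)=\frac{q}{q+y}R(q+y)$, this function is continuous on $[0,\infty)^2$. The set of best responses at the unit cost $\ell\in\R$ is
\[
B(\ell,y):=\argmax_{q\in[0,K]}\{\pi(q,y)-\ell q\},\qquad\text{and}\qquad B(\infty,y):=\{0\}.
\]
Its smallest and largest elements are denoted by $g^-(\ell,y)$ and $g^+(\ell,y)$. Part (iii) of the next lemma is classical in Cournot theory; see \cite{AL,RS}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If $\ell\ge P(y)$, then $B(\ell,y)=\{0\}$. If $\ell<P(y)$, then $0\notin B(\ell,y)$.
\item[(ii)] For $0<\ell<\infty$ we have $g^+(\ell,y)\le \ell^{-1}\max_{[0,K]}R$. The correspondence $B$ has a closed graph over $(-\infty,\infty]\times[0,\infty)$. Hence $g^-$ is lower and $g^+$ is upper semicontinuous.
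\item[(iii)] If $\ell'\le\ell$, $y'\ge y$ and $(\ell,y)\ne(\ell',y')$, then $q+y\le q'+y'$ for all $q\in B(\ell,y)$ and $q'\in B(\ell',y')$.
\end{itemize}
\end{lemma}

\begin{proof}
The objective vanishes at $q=0$ and equals $q(P(q+y)-\ell)$ for $q>0$. This gives (i). It also shows that a best response satisfies $\ell q\le\pi(q,y)\le R(q)$, which is the bound in (ii). The graph is closed at $\ell=\infty$ by this bound, and at finite $\ell$ by continuity of $\pi$.

In (iii) we may assume $\ell<\infty$. Suppose that $z':=q'+y'<z:=q+y$. Then $y\le y'\le z'<z\le y+K\le y'+K$, so both totals $z,z'$ are feasible in both problems. Write the first objective as a function of the total, $f_1(u)=\pi(u-y,y)-\ell(u-y)$, and define $f_2$ in the same way from $(\ell',y')$. By optimality, $(f_2-f_1)(z)\le(f_2-f_1)(z')$. But on $[z',z]$ we have
\[
(f_2-f_1)(u)=-(y'-y)P(u)+(\ell-\ell')u+\text{const},
\]
where the first term is absent if $y=y'$. This function is strictly increasing, a contradiction.
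\end{proof}

The following condition is familiar from static oligopoly theory \cite{MSS}. For smooth $P$ with $P'<0$ it reads $-zP''(z)/P'(z)\le2$. It is in force for the rest of this section.

\begin{assumption}\label{A2}
The revenue function $R$ is concave on $[0,\infty)$.
\end{assumption}

\begin{proposition}[Square root bound]\label{prop:root}
Let $\ell\le\ell'$ and $0<y\le y'$. Then
\begin{equation}\label{eq:root}
q'\le q\sqrt{y'/y}\qquad\text{for all } q\in B(\ell,y),\ q'\in B(\ell',y').
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $q'>q\sqrt{y'/y}$. Then $0\le q<q'\le K$, and so $\ell'<\infty$. Put $z=q+y$ and $z'=q'+y'>z$. Since
\[
\frac{z'}{\sqrt{y'}}=\frac{q'}{\sqrt{y'}}+\sqrt{y'}>\frac{q}{\sqrt y}+\sqrt y=\frac{z}{\sqrt y},
\]
the numbers $w:=y/z^2$ and $w':=y'/(z')^2$ satisfy $w'<w$.

Let $s$ be the right derivative of $R$ at $z$ and $s'$ its left derivative at $z'$, so that $s\ge s'$. Put $n:=R(z)-sz$ and $n':=R(z')-s'z'$. Evaluating the inequality $R(u)\le R(z)+s(u-z)$ at $u=z/2$ and at $u=z'$ gives
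\begin{equation}\label{eq:n}
n\ge z\big(P(z/2)-P(z)\big)>0\qquad\text{and}\qquad n'-n\le(s-s')z'.
\end{equation}
Because $\pi(q,y)=(1-y/z)R(z)$, the right derivative of $\pi(\cdot,y)$ at $q$ is $s+wn$. Likewise, the left derivative of $\pi(\cdot,y')$ at $q'$ is $s'+w'n'$. As $q<K$ and $q'>0$, optimality yields $s+wn\le\ell\le\ell'\le s'+w'n'$. On the other hand, by \eqref{eq:n},
\begin{align*}
(s'+w'n')-(s+wn)&=-(s-s')+w'(n'-n)-(w-w')n\\
&\le-(s-s')\Big(1-\frac{y'}{z'}\Big)-(w-w')n<0.
\end{align*}
This is a contradiction.
\end{proof}

Taking $(\ell',y')=(\ell,y)$ shows that for $y>0$ the set $B(\ell,y)$ is a single point $g(\ell,y)$. The function $g$ is continuous by Lemma \ref{lem:basic}(ii) and nonincreasing in $\ell$ by \eqref{eq:root}. The set $B(\ell,0)$ is an interval because $R$ is concave. Thus $B=[g^-,g^+]$ in all cases.

\begin{remark}
For $P(z)=1/(1+z)$ we have $g(\ell,y)=\sqrt{(1+y)/\ell}-(1+y)$ whenever this number lies in $[0,K]$. Taking $\ell$ small and $K$ large shows that Assumption \ref{A2} gives no upper bound on the slope $\partial_yg$, and that the exponent $1/2$ in \eqref{eq:root} cannot be lowered.
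\end{remark}

A population of producers is described by a random unit cost $L$ with values in $(-\infty,\infty]$. A \emph{one-period equilibrium} for $L$ is a random variable $q$ such that $q\in B(L,\eps Q)$ a.s., where $Q=\E[q]$.

\begin{proposition}\label{prop:static}
For every $L$ there is an a.s.\ unique one-period equilibrium. Its mean $\mathcal Q(L)$ depends only on the law of $L$, is continuous under convergence in law, and is nonincreasing in $L$. Moreover, $\mathcal Q(L)=0$ if and only if $L\ge P(0)$ a.s.
\end{proposition}

\begin{proof}
For $Q>0$ let $\Gamma(Q):=\E[g(L,\eps Q)]$. Equilibria with positive mean correspond to fixed points of $\Gamma$. If $L\ge P(0)$ a.s., then $\Gamma\equiv0$ and $q=0$ is the only equilibrium, by Lemma \ref{lem:basic}(i). Otherwise the same lemma shows that $q=0$ is not an equilibrium and that $\Gamma(Q)>0$ for small $Q$. By \eqref{eq:root}, $\Gamma(Q)/\sqrt Q$ is nonincreasing. The continuous function $\Gamma(Q)/\sqrt Q-\sqrt Q$ is therefore strictly decreasing, positive near $0$ and nonpositive at $K$, so it has exactly one zero.

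In both cases $\Gamma(Q)-Q$ has the same sign as $\mathcal Q(L)-Q$ for every $Q>0$. The remaining claims follow because $g(\cdot,\eps Q)$ is bounded, continuous and nonincreasing.
\end{proof}

The next inequality compares two equilibria whose costs need not be ordered.

\begin{proposition}\label{prop:key}
Let $q,q'$ be the one-period equilibria for costs $L,L'$ on the same probability space, with means $Q,Q'$. Let $\sigma:=\mathbf 1_{\{L<L'\}}-\mathbf 1_{\{L>L'\}}$. Then
\[
\big(\sqrt Q-\sqrt{Q'}\big)^2\le\E[\sigma\,(q-q')].
\]
\end{proposition}

\begin{proof}
Both sides are symmetric in the two equilibria, so let $Q\ge Q'$. Since $0\le1-\sigma\le2\cdot\mathbf 1_{\{L\ge L'\}}$,
\begin{equation}\label{eq:split}
\E[\sigma\,(q-q')]\ge Q-Q'-2\,\E\big[(q-q')^+\mathbf 1_{\{L\ge L'\}}\big].
\end{equation}
If $Q'=0$, then $L'\ge P(0)$ a.s. Hence $q=0$ a.s.\ on $\{L\ge L'\}$, and the claim follows. If $Q'>0$, then \eqref{eq:root} gives $q\le q'\sqrt{Q/Q'}$ a.s.\ on $\{L\ge L'\}$. The last expectation in \eqref{eq:split} is then at most $\sqrt{QQ'}-Q'$, so the right-hand side is at least $Q+Q'-2\sqrt{QQ'}$.
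\end{proof}

\section{The Mean Field Game}\label{sec:game}

Fix a horizon $T\in(0,\infty]$. The type of a producer is a triple
\[
a=(x,c,r)\in A:=[0,\infty)\times\R\times(0,\infty)
\]
consisting of her initial reserve, her unit cost net of subsidies and her discount rate. Types are distributed according to a probability measure $\mu$ on $A$. When $c$ and $r$ are common to all producers we identify $\mu$ with the distribution of reserves.

A control is a measurable function $q:[0,T)\to[0,K]$. It is \emph{admissible} for $a$ if the reserve $X^q_t=x-\int_0^tq_s\,ds$ stays nonnegative, that is, if $\int_0^Tq_t\,dt\le x$. Let $\tau_q$ be the first time at which $X^q$ vanishes, with $\tau_q=\infty$ if there is none. Given a measurable mean rate $Q:[0,T)\to[0,K]$, the producer maximizes
\[
J^Q(q):=\int_0^{\tau_q\wedge T}e^{-rt}\big(\pi(q_t,\eps Q_t)-cq_t\big)\,dt
\]
over admissible controls. Such controls vanish a.e.\ after $\tau_q$, so the integral may be taken over $[0,T)$.

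An \emph{equilibrium} is a Borel function $q:[0,T)\times A\to[0,K]$ such that, for $\mu$-a.e.\ $a$, the control $q(a)$ is admissible and optimal against
\[
Q_t=\int_Aq_t(a)\,\mu(da).
\]
Equilibria that agree $dt\otimes\mu$-a.e.\ are identified. The model of \cite{GHS} is the case $P(z)=1-z$, $K=1$, $c=0$ and constant $r$. There, and whenever $P(K)\le c$, rates above $K$ would make a loss, so the capacity is no restriction.

\subsection{The best response function}

\subsubsection{Heuristics by the maximum principle}

Hotelling's rule suggests an adjoint process $Y_t=\lambda e^{rt}$, with a rent $\lambda$ that vanishes if part of the reserve is left in the ground. This leads to the conditions
\begin{equation}\label{eq:MP}
q_t\in B(c+\lambda e^{rt},\eps Q_t)\ \text{ for a.e.\ }t,\qquad \int_0^Tq_t\,dt\le x,\ \text{ with equality if }\lambda>0.
\end{equation}
We allow $\lambda\in[0,\infty]$. The value $\lambda=\infty$ can only occur if $x=0$.

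In \cite{GHS} the candidates are indexed by their exhaustion times. This works when the discounted choke price $e^{-rt}P(\eps Q_t)$ is decreasing, which their compatibility condition guarantees. We index the candidates by $\lambda$, and so we need no condition on $Q$.

\subsubsection{Verification result}

The smallest and the largest amount extracted at the rent $\lambda$ are
\[
\xi^\pm(a,\lambda,Q):=\int_0^Tg^\pm(c+\lambda e^{rt},\eps Q_t)\,dt.
\]
They are finite for $\lambda>0$, by Lemma \ref{lem:basic}(ii). If $(a_n,\lambda_n)\to(a,\lambda)$ in $A\times[0,\infty]$ and $Q^n\to Q$ pointwise, then
\begin{equation}\label{eq:semi}
\begin{aligned}
\xi^-(a,\lambda,Q)&\le\liminf_n\xi^-(a_n,\lambda_n,Q^n),\\
\xi^+(a,\lambda,Q)&\ge\limsup_n\xi^+(a_n,\lambda_n,Q^n)\qquad\text{if }\lambda>0.
\end{aligned}
\end{equation}
Both inequalities follow from Lemma \ref{lem:basic}(ii) and Fatou's lemma. For the second, note that for large $n$ the integrands are bounded by a fixed multiple of $e^{-rt/2}$. Since $\xi^-(a,\infty,Q)=0$, the first inequality shows that
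\[
\lambda^Q(a):=\min\{\lambda\in[0,\infty]:\xi^-(a,\lambda,Q)\le x\}
\]
is well defined and lower semicontinuous in $a$, hence Borel. If $\lambda^Q(a)>0$, then $\xi^+\ge\xi^->x$ at all smaller rents. By the second inequality, $\lambda=\lambda^Q(a)$ therefore satisfies
\begin{equation}\label{eq:rent}
\xi^-(a,\lambda,Q)\le x,\qquad\text{and}\qquad \xi^+(a,\lambda,Q)\ge x\ \text{ if }\lambda>0.
\end{equation}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let Assumption \ref{A1} hold, let $Q:[0,T)\to[0,K]$ be measurable and let $a\in A$.
\begin{itemize}
\item[(i)] If some control satisfies \eqref{eq:MP} with the rent $\lambda$, then the optimal controls are exactly the controls that satisfy \eqref{eq:MP} with this rent.
\item[(ii)] If Assumption \ref{A2} also holds, then some control satisfies \eqref{eq:MP} with the rent $\lambda^Q(a)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $q$ satisfy \eqref{eq:MP}. If $\lambda=\infty$, then $x=0$ and all admissible controls vanish a.e. Otherwise put $H_t(u):=\pi(u,\eps Q_t)-(c+\lambda e^{rt})u$. Since $\lambda\int_0^Tq_t\,dt=\lambda x$, every admissible control $\tilde q$ satisfies
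\[
J^Q(q)-J^Q(\tilde q)=\int_0^Te^{-rt}\big(H_t(q_t)-H_t(\tilde q_t)\big)\,dt+\lambda\Big(x-\int_0^T\tilde q_t\,dt\Big).
\]
Both terms are nonnegative, and both vanish if and only if $\tilde q$ satisfies \eqref{eq:MP}.

(ii) Let $\lambda=\lambda^Q(a)$ and $q^\pm_t:=g^\pm(c+\lambda e^{rt},\eps Q_t)$. If $\lambda=0$, take $q^-$. If $\lambda>0$, then by \eqref{eq:rent} some convex combination of $q^-$ and $q^+$ has integral $x$. It satisfies \eqref{eq:MP} because $B=[g^-,g^+]$.
\end{proof}

\subsection{Solution to the MFG}

\subsubsection{Existence}

We look for a fixed point in the joint distribution of types and rents, in the spirit of Mas-Colell \cite{MC}. We use the Kakutani--Fan--Glicksberg theorem \cite{Gli}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

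\begin{proposition}\label{prop:ex}
Under Assumptions \ref{A1} and \ref{A2}, for every $\mu$ and every $T\le\infty$ there is an equilibrium whose mean rate is continuous and nonincreasing.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the set of probability measures on $A\times[0,\infty]$ with first marginal $\mu$. It is convex, tight and weakly closed, so it is compact and metrizable in the weak topology. For $\nu\in\mathcal M$ let $Q^\nu_t:=\mathcal Q(c+\lambda e^{rt})$, where $(a,\lambda)$ has law $\nu$. By Proposition \ref{prop:static}, $Q^\nu_t$ is continuous in $\nu$, and it is continuous and nonincreasing in $t$.

Let $G(\nu)$ be the set of pairs $(a,\lambda)$ that satisfy \eqref{eq:rent} with $Q=Q^\nu$. By \eqref{eq:semi}, the set $\mathcal G:=\{(a,\lambda,\nu):(a,\lambda)\in G(\nu)\}$ is closed. Define
\[
F(\nu):=\{\nu'\in\mathcal M:\nu'(G(\nu))=1\}.
\]
This set is convex, and it contains the image of $\mu$ under $a\mapsto(a,\lambda^{Q^\nu}(a))$. If $\nu_n\to\nu$, $\nu_n'\to\nu'$ and $\nu'_n\in F(\nu_n)$, then the measures $\nu'_n\otimes\delta_{\nu_n}$ are carried by the closed set $\mathcal G$, and so is their weak limit $\nu'\otimes\delta_\nu$. Thus $F$ has a closed graph, and there is a fixed point $\nu\in F(\nu)$.

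Put $Q=Q^\nu$ and $\hat q_t(a,\lambda):=g^-(c+\lambda e^{rt},\eps Q_t)$. For each $t$ the set $B(c+\lambda e^{rt},\eps Q_t)$ is $\nu$-a.s.\ a single point. For $Q_t>0$ this is Proposition \ref{prop:root}, and for $Q_t=0$ it follows from Proposition \ref{prop:static} and Lemma \ref{lem:basic}(i). Hence $\int\hat q_t\,d\nu=Q_t$. By Fubini's theorem, for $\nu$-a.e.\ $(a,\lambda)$ this set is a single point for a.e.\ $t$, so that $\xi^-=\xi^+$. Since $\nu(G(\nu))=1$, the control $\hat q(a,\lambda)$ satisfies \eqref{eq:MP} for $\nu$-a.e.\ $(a,\lambda)$. By Theorem \ref{thm:ver}(i) it is the only optimal control of the type $a$, up to null sets. Disintegrating $\nu$, we conclude that $q_t(a):=\int\hat q_t(a,\lambda)\,\nu(d\lambda\,|\,a)$ is an equilibrium with mean rate $Q$.
\end{proof}

\subsubsection{Uniqueness and stability}

To integrate the inequality of Proposition \ref{prop:key} over time we need total production to be finite. We therefore assume that
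\begin{equation}\label{eq:mean}
T<\infty\qquad\text{or}\qquad\int_Ax\,\mu(da)<\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\eps>0$, $K<\infty$ and $T\le\infty$, and let $\mu$ satisfy \eqref{eq:mean}.
\begin{itemize}
\item[(i)] The MFG has exactly one equilibrium. Its mean rate $Q$ has a continuous, nonincreasing version.
\item[(ii)] Let $\mu'$ also satisfy \eqref{eq:mean} and have the equilibrium mean rate $Q'$. If $\gamma$ is a coupling of $\mu$ and $\mu'$ under which $(c,r)=(c',r')$ a.s., then
\begin{equation}\label{eq:stab}
\int_0^T\Big(\sqrt{Q_t}-\sqrt{Q'_t}\Big)^2dt\le\int|x-x'|\,\gamma(da,da').
\end{equation}
In particular, \eqref{eq:intro} holds if all producers in both populations have the same $(c,r)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first prove \eqref{eq:stab} for arbitrary equilibria $q$ for $\mu$ and $q'$ for $\mu'$. On the probability space $(A\times A,\gamma)$ write $q_t=q_t(a)$, $q'_t=q'_t(a')$, $\lambda=\lambda^Q(a)$ and $\lambda'=\lambda^{Q'}(a')$. By Theorem \ref{thm:ver}, both controls a.s.\ satisfy \eqref{eq:MP} with their respective rents. By Fubini's theorem, for a.e.\ $t$ the random variables $q_t$ and $q'_t$ are one-period equilibria for the costs $c+\lambda e^{rt}$ and $c+\lambda'e^{rt}$. The order of these costs is the order of $\lambda$ and $\lambda'$. Proposition \ref{prop:key} thus gives
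\begin{equation}\label{eq:date}
\Big(\sqrt{Q_t}-\sqrt{Q'_t}\Big)^2\le\E[\sigma\,(q_t-q'_t)]\qquad\text{for a.e.\ }t,
\end{equation}
where $\sigma=\mathbf 1_{\{\lambda<\lambda'\}}-\mathbf 1_{\{\lambda>\lambda'\}}$ does not depend on $t$.

If $\lambda<\lambda'$, then $\lambda'>0$, so $\int_0^Tq'_t\,dt=x'$ while $\int_0^Tq_t\,dt\le x$. The case $\lambda>\lambda'$ is symmetric. Hence
\begin{equation}\label{eq:budget}
\sigma\int_0^T(q_t-q'_t)\,dt\le|x-x'|\qquad\text{a.s.}
\end{equation}
By \eqref{eq:mean}, $\E\int_0^T(q_t+q'_t)\,dt<\infty$. We may therefore integrate \eqref{eq:date} over $[0,T)$, exchange the integrals and apply \eqref{eq:budget}. This proves \eqref{eq:stab}.

For $\mu'=\mu$ and the diagonal coupling we obtain $Q=Q'$ a.e. Then $\lambda^Q=\lambda^{Q'}$, so for a.e.\ $t$ the outputs $q_t$ and $q'_t$ are one-period equilibria for the same cost. They coincide by Proposition \ref{prop:static}. Together with Proposition \ref{prop:ex} this proves (i).
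\end{proof}

\begin{remark}
The constant in \eqref{eq:stab} is optimal. If all reserves are zero under $\mu'$ and all reserves are exhausted under $\mu$, as in Section \ref{sec:linear}, then both sides equal $\int x\,d\mu$.
\end{remark}

\subsubsection{Non-concave revenue}

If $R$ is not concave, the best response jumps at some unit cost, and this cost increases with the competitors' output. On an interval of costs a high and a low output are then both self-sustaining. The resource constraint does not determine at which dates each of them is played.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{A1} hold and suppose that $R$ is not concave on $[0,K]$. Then there is $\ell^*\in\R$ with the following property. For all $\eps>0$ and $T\le\infty$, and for every common cost $c<\ell^*$ and common discount rate $r>0$, there are $p\in(0,1]$ and $x>0$ such that the MFG with $\mu=(1-p)\delta_0+p\delta_x$ has a continuum of equilibria with distinct mean rates.

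If $R$ is not concave on $[0,q^M]$, where $q^M$ is the smallest maximizer of $R$ on $[0,K]$, then one can take $\ell^*>0$, so that $c=0$ is allowed.
\end{theorem}

\begin{proof}
Let $\hat R$ be the concave envelope of $R$ on $[0,K]$ and let $(q_-,q_+)$ be a component of $\{\hat R>R\}$. On this interval $\hat R$ is affine. Let $\ell^*$ be its slope. Then $B(\ell^*,0)$ contains $q_-$ and $q_+$ but no point in between. If $R$ is not concave on $[0,q^M]$, we can choose $q_+\le q^M$, because $\hat R(q^M)=R(q^M)$. In that case $\ell^*\ge(R(q^M)-R(q_-))/(q^M-q_-)>0$.

\emph{Step 1: the cost at which the best response jumps.} Put $Z(\ell,y):=y+B(\ell,y)$ and fix $q_-<u<v<q_+$. Since $B$ has a closed graph, there are $\beta\in(0,\ell^*-c)$ and $y_0>0$ such that $Z(\ell,y)\cap[u,v]=\emptyset$ for $|\ell-\ell^*|\le\beta$ and $y\le y_0$. By Lemma \ref{lem:basic}(iii),
\[
Z(\ell^*+\beta,0)\subset[0,q_-]\qquad\text{and}\qquad Z(\ell^*-\beta,0)\subset[q_+,K].
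\]
After decreasing $y_0$, the set $Z(\ell^*+\beta,y)$ lies below $u$ and $Z(\ell^*-\beta,y)$ lies above $v$ for all $y\le y_0$. For such $y$, the conditions
\[
\min Z(\ell,y)\le u\qquad\text{and}\qquad\max Z(\ell,y)\ge v
\]
define two nonempty closed subsets of $[\ell^*-\beta,\ell^*+\beta]$ that cover this interval. Hence some $\ell(y)$ satisfies both. The function $y\mapsto\ell(y)$ is strictly increasing. Indeed, if $y<y'$ and $\ell(y')\le\ell(y)$, then Lemma \ref{lem:basic}(iii) would give $v\le\max Z(\ell(y),y)\le\min Z(\ell(y'),y')\le u$.

\emph{Step 2: two one-period equilibria.} Choose $p$ so small that $\eta:=\eps p/(1+\eps p)$ satisfies $\eta v\le y_0$, and let $I:=(\ell(\eta u),\ell(\eta v))$. For $\ell\in\R$ define $\Phi_\ell(z):=\max Z(\ell,\eta z)$. This function maps $[0,K/(1-\eta)]$ into itself. By Lemma \ref{lem:basic}(iii) it is nondecreasing in $z$ and nonincreasing in $\ell$. By Tarski's theorem it has a largest fixed point, namely $z^+(\ell)=\sup\{z:z\le\Phi_\ell(z)\}$.

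For $\ell\in I$, Lemma \ref{lem:basic}(iii) also gives $\Phi_\ell(v)\ge v$ and $\Phi_\ell(u)\le u$. Hence $z^+(\ell)\ge v$. Moreover, $\Phi_\ell$ maps $[0,u]$ into itself and has the fixed point $z^-(\ell):=\sup\{z\le u:z\le\Phi_\ell(z)\}$. The functions $b^\pm:=(1-\eta)z^\pm$ are nonincreasing, hence Borel. On their respective domains $\R$ and $I$ they satisfy
\begin{equation}\label{eq:two}
b^\pm(\ell)\in B\big(\ell,\eps p\,b^\pm(\ell)\big),\qquad\text{and}\qquad b^-<b^+\ \text{ on }I.
\end{equation}

\emph{Step 3: the dynamic equilibria.} Since $I$ lies above $c$, we can choose $\lambda>0$ and $t_0\in(0,T)$ such that $\ell_t:=c+\lambda e^{rt}\in I$ for $t\le t_0$. For an interval $E\subset[0,t_0]$ let $q^E_t:=b^-(\ell_t)$ on $E$ and $q^E_t:=b^+(\ell_t)$ elsewhere. This control is integrable by Lemma \ref{lem:basic}(ii).

The function $(b^+-b^-)(\ell_t)$ is positive on $[0,t_0]$, so a continuum of intervals $E$ carry exactly half of its integral over $[0,t_0]$. For all these $E$ the controls $q^E$ have the same integral $x>0$. By \eqref{eq:two}, each of them satisfies \eqref{eq:MP} for the reserve $x$ and the mean rate $Q=pq^E$. It is therefore optimal, by Theorem \ref{thm:ver}(i). Together with the zero control for the producers without reserves, it forms an equilibrium.
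\end{proof}

\begin{corollary}
Let Assumption \ref{A1} hold and fix $\eps>0$ and $T\le\infty$. The MFG has exactly one equilibrium for every $K$ and every $\mu$ on $A$ satisfying \eqref{eq:mean} if and only if $R$ is concave. If $R$ is nondecreasing, this equivalence remains true when only populations with zero costs and a common discount rate are considered.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:conv}. A nondecreasing $R$ is constant on $[q^M,K]$, so it is concave on $[0,K]$ as soon as it is concave on $[0,q^M]$.
\end{proof}

\subsection{Finitely many players}

The same inequality controls the market with $N\ge2$ producers. An open-loop Nash equilibrium is a family of admissible controls $q^1,\dots,q^N$ such that each $q^i$ is optimal against $\bar q^i:=\frac1{N-1}\sum_{j\ne i}q^j$. The following bound applies to every such equilibrium. We do not address their existence or uniqueness.

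\begin{theorem}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the producers have the same $(c,r)$ and the reserves $x_1,\dots,x_N$. Let $Q=\frac1N\sum_iq^i$ be the mean rate of an open-loop Nash equilibrium, and let $\hat Q$ be the mean rate of the MFG equilibrium for $\frac1N\sum_i\delta_{x_i}$. Then
\[
\int_0^T\Big(\sqrt{Q_t}-\sqrt{\hat Q_t}\Big)^2dt\le\frac{3+2\eps}{N-1}\,\max_ix_i.
\]
\end{theorem}

\begin{proof}
Let $\hat q^i$ be the MFG control for the reserve $x_i$. Let $\lambda_i,\hat\lambda_i$ be the rents of $q^i,\hat q^i$ from Theorem \ref{thm:ver}(ii), and put $\sigma_i:=\mathbf 1_{\{\lambda_i<\hat\lambda_i\}}-\mathbf 1_{\{\lambda_i>\hat\lambda_i\}}$. We fix a date at which all the maximum conditions in \eqref{eq:MP} hold and omit it from the notation. We claim that
\begin{equation}\label{eq:N}
\Big(\sqrt Q-\sqrt{\hat Q}\Big)^2\le\frac1N\sum_i\sigma_i(q^i-\hat q^i)+\frac{(1+2\eps)Q+2\max_i\hat q^i}{N-1}.
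\end{equation}
If $Q=0$ or $\hat Q=0$, the proof of Proposition \ref{prop:key} applies unchanged. In the other cases we use $Q-q^i/N\le\bar q^i\le Q+Q/(N-1)$.

\begin{itemize}
\item The case $Q\ge\hat Q>0$. Let $\lambda_i\ge\hat\lambda_i$. We apply \eqref{eq:root} if $\bar q^i\ge\hat Q$ and Lemma \ref{lem:basic}(iii) if $\bar q^i<\hat Q$. Either way,
\[
q^i\le\hat q^i\sqrt{Q/\hat Q}+e_i,\qquad e_i:=\frac{\hat q^i\sqrt{Q/\hat Q}}{2(N-1)}+\frac{\eps q^i}{N}.
\]
The average of the $e_i$ over all $i$ is at most $(\frac12+\eps)Q/(N-1)$.

\item The case $\hat Q>Q>0$. Let $\hat\lambda_i\ge\lambda_i$. If $\bar q^i\le\hat Q$, then $\hat q^i\sqrt{\bar q^i}\le q^i\sqrt{\hat Q}$ by \eqref{eq:root}, and we use $\sqrt{\bar q^i/Q}\ge1-q^i/(NQ)$. If $\bar q^i>\hat Q$, we apply Lemma \ref{lem:basic}(iii). Either way,
\[
\hat q^i\le q^i\sqrt{\hat Q/Q}+e_i,\qquad e_i:=\frac{\hat q^iq^i}{NQ}+\frac{\eps Q}{N-1}.
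\]
The average of the $e_i$ is at most $(\max_i\hat q^i+\eps Q)/(N-1)$.
\end{itemize}

Inserting these bounds into \eqref{eq:split} gives the inequality of Proposition \ref{prop:key} up to twice the average of the $e_i$. This proves \eqref{eq:N}.

We now integrate \eqref{eq:N} in time. The first term on the right has a nonpositive integral, as in \eqref{eq:budget}. Moreover, $\int_0^TQ_t\,dt\le\max_ix_i$. Finally, a producer with the smallest rent $\hat\lambda_i$ attains $\max_i\hat q^i_t$ at almost every date, so this maximum also has integral at most $\max_ix_i$.
\end{proof}

\subsection{Examples}

In both examples $T=\infty$, $K=1$, $c=0$, and the discount rate is common.

\subsubsection{Linear demand}\label{sec:linear}

Let $P(z)=1-z$. We check that the formula found in \cite{GHS} gives the only equilibrium for every reserve distribution $\mu$, even if its mean is infinite. Let $S(x):=\mu((x,\infty))$ and
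\[
\phi(t):=t-\frac{1-e^{-rt}}r,\quad \psi(x):=2x+\eps\int_0^xS(u)\,du,\quad \tau:=\phi^{-1}\circ\psi,\quad h:=\frac1{2+\eps S\circ\tau^{-1}}.
\]
Their formula is
\[
q_t(x)=\int_{t\wedge\tau(x)}^{\tau(x)}re^{-r(s-t)}h(s)\,ds.
\]
By Fubini's theorem, $1-\eps Q_t=2\int_t^\infty re^{-r(s-t)}h(s)\,ds$. With $\lambda:=2\int_{\tau(x)}^\infty re^{-rs}h(s)\,ds$ it follows that $q_t(x)=\frac12(1-\eps Q_t-\lambda e^{rt})^+$. The substitution $\phi(s)=\psi(u)$ gives
\[
\int_0^\infty q_t(x)\,dt=\int_0^{\tau(x)}h(s)\,d\phi(s)=\int_0^x\frac{d\psi(u)}{2+\eps S(u)}=x.
\]
Thus \eqref{eq:MP} holds, and $q$ is an equilibrium.

Uniqueness without \eqref{eq:mean} follows here from the usual monotonicity argument. If $q'$ is another equilibrium, the optimality of $q(x)$ on the convex set of admissible controls gives
\[
\int_0^\infty e^{-rt}\big(1-\eps Q_t-2q_t(x)\big)\big(q'_t(x)-q_t(x)\big)\,dt\le0.
\]
Adding the corresponding inequality for $q'$ and integrating with respect to $\mu$, we obtain
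\[
\int_0^\infty e^{-rt}\Big(2\int(q_t-q'_t)^2\,d\mu+\eps(Q_t-Q'_t)^2\Big)dt\le0,
\]
so that $q=q'$.

\subsubsection{Delayed entry}

Let $P(z)=1+z^{-1/2}$ and $\eps=2$. The revenue $R(z)=z+\sqrt z$ is concave. Consider two groups of equal size. Let $(q^1_t,q^2_t)$ be the one-period equilibrium for the costs $2e^{rt}$ and $3e^{rt}$, and put $x_i:=\int_0^\infty q^i_t\,dt$, which is finite by Lemma \ref{lem:basic}(ii).

If Group 2 is idle at time $t$, then $\eps Q_t=q^1_t$. The first order condition of Group 1 then reads $1+\frac34(2q^1_t)^{-1/2}=2e^{rt}$. Its solution is less than $K$, and by Proposition \ref{prop:static}, applied with an infinite cost for Group 2, it is the only possibility. With $\kappa:=4\sqrt2/3$ it gives
\begin{equation}\label{eq:choke}
e^{-rt}P(\eps Q_t)=2\kappa-(\kappa-1)e^{-rt}.
\end{equation}
By Lemma \ref{lem:basic}(i), Group 2 is idle exactly when the right-hand side is at most $3$, that is, for
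\[
t\le t_0:=\frac1r\log\frac{\kappa-1}{2\kappa-3}\approx\frac{0.138}{r}.
\]
Since $q^2\le q^1$, it follows that $0<x_2<x_1$. By Theorems \ref{thm:ver} and \ref{thm:main}, $(q^1,q^2)$ is the unique equilibrium for $\mu=\frac12(\delta_{x_1}+\delta_{x_2})$.

The producers with the smaller reserve thus wait until $t_0$ before they enter the market. By \eqref{eq:choke} the discounted choke price increases on $[0,t_0]$. For nonlinear demand, the class of mean rates that satisfy the analogue of the compatibility condition in \cite{GHS} may therefore contain no equilibrium at all.

\end{document}
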